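# A Self-Adaptive Relaxed-PPA Method with Optimal Superlinear Exponent for Convex Programs with Almost All Linear Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $\theta(x)-c^Tx$ subject to $Ax=b$ or $Ax\ge b$, where the closed proper convex function $\theta$ is accessed through its exact proximal mapping. We equip the relaxed proximal point predictor with a randomized self-adaptive corrector. For every $\theta$ and $A$, and for Lebesgue-almost every $(c,b)$ that admits a KKT point, the distance to the solution after $k$ proximal evaluations is almost surely at most $k^{-(1/2-o(1))k}$. No smoothness, growth condition or algebraic structure is assumed. If $(c,b)$ is drawn from a ball around which KKT points exist and are bounded, the bound is global and nonasymptotic, with polynomial constants. No method based on proximal points, values and gradients of $\theta$ can improve the exponent $1/2$, even with two variables and one constraint. Thus $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations give accuracy $\varepsilon$ for almost all solvable data, and the constant $2$ is optimal.

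## 1. Introduction

The subject of this paper is the convex program

$$\min\{\theta(x)-c^Tx \mid Ax=b\ (\text{or } Ax\ge b)\}, \tag{1}$$

where $\theta:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, and $A\in\mathbb R^{m\times n}$ with $m,n\ge1$. A set constraint on $x$ can be included in $\theta$. We call $v=(c,b)\in\mathbb R^d$, $d=n+m$, the *data*. There are two standing assumptions.

*Assumption 1.* Problem (1) has a solution and a Lagrange multiplier.

*Assumption 2.* For given $a\in\mathbb R^n$ and $\varrho>0$, the minimizer of $\theta(x)+\frac\varrho2\|x-a\|^2$ can be computed exactly.

The proximal point algorithm (PPA) can converge superlinearly on the optimality system of (1), but its subproblems are about as hard as (1) [2]. The self-adaptive relaxed-PPA of Fu [1] replaces the subproblem by a predictor that costs one proximal evaluation, followed by a cheap correction. It was designed to combine the cost of an explicit method with the speed of PPA. Global convergence is proved in [1], without a rate. This leaves the question of how fast any corrector can be when nothing is known about $\theta$ beyond Assumption 2.

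For the worst data, linear convergence is the limit (Remark 18). We show that such data form a null set, and we determine the optimal rate for almost all data.

First, for every $\theta$ and $A$ and almost every $v$ satisfying Assumption 1, our method almost surely achieves

$$\|\hat u^k-u^*\|\le\Big(\frac{K\log^{10}k}{k}\Big)^{k/2}\qquad(k\ge K) \tag{2}$$

for some finite $K$ (Theorem 15). Here $u^*$ is the primal-dual solution, and $\hat u^k$ is the output after $k$ proximal evaluations in total.

Second, the constant is polynomial in the sense of smoothed analysis. Let $v$ be uniform on a ball of radius $\sigma\le1$. Suppose that all data in the doubled ball have solutions, and that these lie within $D\ge1$ of the starting point. Then (2) holds with probability $1-\delta$ for $K=(dD/(\sigma\delta))^{O(1)}$ (Theorem 14). The method does not use $\sigma$, $D$ or $\delta$.

Third, for every randomized method there is a strongly convex $\theta$ on $\mathbb R^2$ with Lipschitz gradient for which, on most data in the unit ball, the error is eventually at least $(c_0/(k\log^4k))^{k/2}$ (Theorem 17).

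Section 2 collects notation and known facts, and Section 3 discusses earlier work. The method is stated in Section 4 and analyzed in Section 5. Section 6 proves the lower bound, and Section 7 concludes.

## 2. Preliminaries

Norms are Euclidean or spectral unless indicated otherwise. We write $B(v,\rho)$ for an open ball, $|E|$ for Lebesgue measure, $e_i$ for the coordinate vectors, and $\log$ for $\log_2$. The letter $C$ denotes absolute constants. We often use $(1-1/d)^{-d}\le4$.

Dividing the constraints by an upper bound for $\|A\|$, we assume $\|A\|\le1$. Let $\Lambda=\mathbb R^m$ for equality constraints and $\Lambda=\mathbb R^m_+$ for inequality constraints. With $u=(x,\lambda)$, the KKT system of (1) is

$$v\in F(u),\qquad F(u)=\begin{pmatrix}\partial\theta(x)-A^T\lambda\\ Ax+N_\Lambda(\lambda)\end{pmatrix}, \tag{3}$$

where $N_\Lambda$ is the normal cone. The operator $F$ is maximal monotone. From now on, a *solution* is a solution of (3).

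The predictor of [1, 3], with both proximal parameters equal to one, is $\tilde u=(\tilde x,\tilde\lambda)$, where

$$\tilde x=\operatorname{prox}_\theta(x+A^T\lambda+c),\qquad \tilde\lambda=P_\Lambda(\lambda-A\tilde x+b). \tag{4}$$

Its residual is

$$R(u)=M(u-\tilde u),\qquad M=\begin{pmatrix}I&A^T\\0&I\end{pmatrix}.$$

One *evaluation* of $R$ uses one proximal evaluation of $\theta$.

**Lemma 3.** *The residual has the following properties.*

(i) *$R(u)=\Psi(u+Nv)-v$, where $\Psi$ and the matrix $N$ do not depend on $v$, $\Psi$ is $6$-Lipschitz, and $\|N\|\le2$.*

(ii) *$v+R(u)\in F(\tilde u)$ and $\|u-\tilde u\|\le2\|R(u)\|$.*

(iii) *For every solution $u^*$,*

$$\|u-\tfrac12R(u)-u^*\|^2\le\|u-u^*\|^2-\tfrac14\|R(u)\|^2. \tag{5}$$

*In particular, the zeros of $R$ are the solutions.*

*Proof.* Let $\Psi$ be the residual for $v=0$ and let $N=M^{-1}$, so that $Nv=(c-A^Tb,b)$ and $\|N\|\le2$. The predictor at $u$ with data $v$ equals the predictor at $u+Nv$ with data $0$. This gives the identity in (i).

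Put $a=x+A^T\lambda+c$. Both $\tilde x$ and $a-\tilde x$ are $\sqrt2$-Lipschitz in $u$, and $\tilde\lambda$ is $(1+\sqrt2)$-Lipschitz. Hence both blocks of $R=(a-\tilde x-c-A^T\tilde\lambda,\ \lambda-\tilde\lambda)$ are $4$-Lipschitz, which completes (i).

Part (ii) follows from the optimality conditions of (4) and from $\|M^{-1}\|\le2$.

For (iii), let $e=u-\tilde u=(e_x,e_\lambda)$. Monotonicity and (ii) give $(u-u^*)^TR(u)\ge e^TMe$. Moreover,

$$2e^TMe-\|Me\|^2=\|e\|^2-\|A^Te_\lambda\|^2\ge0 .$$

Thus $(u-u^*)^TR(u)\ge\frac12\|R(u)\|^2$, and (5) follows by expansion. □

We use two published results.

**(a)** Let $S$ be maximal monotone on $\mathbb R^d$. Its values are closed and convex, and $(I+\tau S)^{-1}$ is everywhere defined and nonexpansive for $\tau>0$. The domain of $S$ lies between a convex set and its closure, and $S$ is locally bounded on the interior of its domain [4, Chapter 12].

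**(b)** For a finite Borel measure $\nu$ on $\mathbb R^d$, let $\mathcal M\nu(v)=\sup_{\rho>0}\nu(B(v,\rho))/|B(v,\rho)|$. Then

$$|\{\mathcal M\nu>\alpha\}|\le Cd\,\nu(\mathbb R^d)/\alpha\qquad(\alpha>0). \tag{6}$$

This is the inequality of Stein and Strömberg [5]. It extends from integrable functions to measures by mollification and Fatou's lemma.

## 3. Existing Related Methods

*3.1. PPA and Its Relaxations.* PPA with stepsizes tending to infinity is superlinear when $F^{-1}$ is Lipschitz at $v$ [2]. That rate counts resolvents of the whole operator $F$. The methods in [1, 3] use only (4), with the correction

$$u^{+}=u-\alpha G^{-1}M(u-\tilde u), \tag{7}$$

where $G$ is symmetric positive definite. Inequality (5) is a special case of their contraction argument. Our starting point is the freedom to choose $G$ in (7), which is emphasized in [1].

*3.2. Newton-Type and Quasi-Newton Methods.* Superlinear convergence of secant-accelerated proximal and splitting methods is established in [6, 7] under differentiability and regularity conditions at the solution. Other nonsmooth methods use semismoothness or a finite max structure, together with derivative information and a growth or nonsingularity condition [8–10].

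The closest quantitative results are the local rates $(K/k)^{k/2}$ of Rodomanov and Nesterov [11] and Jin and Mokhtari [12], and the global superlinear rates of Jiang and Mokhtari [13]. They require strong convexity or strong monotonicity, and a Lipschitz-type condition on the Hessian or Jacobian. They hold for every problem in their class. Our rate holds for every convex $\theta$, but only for almost all data.

*3.3. Worst-Case and Almost-Everywhere Results.* The worst-case cost of subgradient-based convex minimization in fixed dimension, and of scalar root finding, is of order $\ln(1/\varepsilon)$ [14, 15]. Scalar root finding can be faster on average when the function is drawn from a specified distribution [16, 17]. In our upper bound the function is arbitrary and only $v$ is random, as in smoothed analysis [18].

By Mignot's theorem [19], $F^{-1}$ is differentiable almost everywhere in its domain. The theorem gives no modulus for the remainder, and hence no rate. We instead let the linear model change with the scale, and we count the scales at which it is inaccurate. The estimate behind this count is of the type introduced by Dorronsoro [20]; see [21] for its dependence on the dimension. We combine it with a John–Nirenberg argument [22], and we prove the versions that we need.

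## 4. The Randomized Self-Adaptive Relaxed-PPA Method

The method works in cycles. In a cycle of *level* $\ell$, it tries to reduce the error by the factor $2^{-\ell}$ with each correction. All vectors $\xi^i$ below are drawn independently and uniformly from $(1-1/d)[-1,1]^d$. Computed values of $R$ are stored.

> **Algorithm 1.**
>
> **Step 1. Initialization.** Choose $u^0$ and evaluate $R(u^0)$. Set $u=z=u^0$, $\ell=1$ and $q=2$.
>
> **Step 2. Contraction.** If $R(u)=0$, stop. Otherwise replace $z$ by $z-\frac12R(z)$ and evaluate $R$ there.
>
> **Step 3. Correction matrix.** Let $t$ be the integer power of $2$ with $q\|R(u)\|\le t<2q\|R(u)\|$. Put $y^0=u+t\xi^0$, and define $G$ by
> $$Ge_i=\frac{2d}{t}\Big[R\Big(y^0+\frac t{2d}e_i\Big)-R(y^0)\Big],\qquad i=1,\dots,d .$$
> If $G$ is singular, go to Step 5.
>
> **Step 4. Corrector.** For $i=1,\dots,d\ell$, compute
> $$y^i=y^{i-1}-G^{-1}R(y^{i-1})+2^{-i\ell}t\,\xi^i .$$
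> Accept $y^i$ if $\|R(y^i)\|\le6\sqrt d\,2^{-i\ell}t$ and $\|y^i-u\|\le1$. At the first rejection, go to Step 5.
>
> **Step 5. Updating and adjustment.** Among $z$ and the accepted points of this cycle, let $y$ have the smallest residual. If $\|R(y)\|\le\frac12\|R(u)\|$, set $u=z=y$ and increase $q$ by one.
>
> If $d\ell$ points were accepted, the cycle *succeeds* and $\ell$ becomes $\ell+1$. Otherwise it *fails* and $\ell$ becomes $\max\{1,\ell-1\}$. Return to Step 2.

The output $\hat u^k$ is a point of smallest residual among the first $k$ evaluated points. It stays constant after termination.

*Remark 4.* Step 4 is (7) with a possibly nonsymmetric $G$ and a random perturbation. Reusing a difference Jacobian for several steps is classical [23]. The perturbation is there because $R$ is typically close to linear only in mean square. Its size is comparable to the intended error, up to factors depending on $d$.

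*Remark 5.* A cycle uses at least $d+2$ evaluations and one matrix factorization. The additional work is therefore $O(d^2)$ operations per evaluation on average. The number of adjustments in Step 5 is not restricted.

## 5. Convergence Analysis

We first work in the following model, which Theorem 15 will remove.

*Assumption 6.* Let $0<\sigma\le1\le D$. For every $v'$ with $\|v'-\bar v\|\le2\sigma$, the set $F^{-1}(v')$ is nonempty and lies within distance $D$ of $u^0$. The vector $v$ is uniform on $B(\bar v,\sigma)$ and independent of the random choices of the algorithm.

By (a), a suitable $D$ exists whenever the closed doubled ball lies in the interior of the range of $F$.

Fix $\delta\in(0,1)$ and put $\Theta=dD/(\sigma\delta)\ge2$. We write $X\preceq Y$ if $X\le\Theta^CY$.

### 5.1. An Error Bound

**Lemma 7.** *There is a deterministic number $\kappa$ with $7D/\sigma^2\le\kappa\preceq1$ such that, with probability at least $1-\delta$, the solution $u^*$ is unique and*

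$$\|u-u^*\|\le\kappa\|R(u)\|\quad\text{whenever }\|R(u)\|\le\sigma . \tag{8}$$

*Proof.* Let $S=F^{-1}-u^0$, $\tau=\sigma/(dD)$ and $T=(I+\tau S)^{-1}$. Define

$$\nu(E)=\big|T^{-1}\big(E\cap B(\bar v,\sigma+\sigma/d)\big)\big| .$$

Since $T^{-1}(v')=v'+\tau S(v')$, the total mass of $\nu$ is at most $|B(\bar v,\sigma+2\sigma/d)|\le e^2|B(\bar v,\sigma)|$. By (6), with probability at least $1-\delta$ we have $\mathcal M\nu(v)\le\alpha:=Cd/\delta$. Fix such a $v$.

Let $0<s\le\sigma/d^2$, $\|v'-v\|\le s$, $g\in S(v)$ and $g'\in S(v')$. The set $\Gamma=T^{-1}([v,v'])$ is compact, and $T$ maps it continuously onto a segment with convex fibers. Hence $\Gamma$ is connected. It contains $p=v+\tau g$ and $p'=v'+\tau g'$.

Put $\rho=(d-1)s$. Choose points of $\Gamma$ at distances $0,2\rho,4\rho,\dots$ from $p$, up to $\|p-p'\|$. The balls of radius $\rho$ around them are disjoint, and $T$ maps them into $B(v,ds)\subset B(\bar v,\sigma+\sigma/d)$. Their number is therefore at most $\alpha(1-1/d)^{-d}\le4\alpha$. Together with monotonicity, this gives

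$$\tau\|g-g'\|\le\|p-p'\|\le8\alpha ds .$$

Taking $v'=v$ and $s\to0$ proves uniqueness. Taking $s=\|v'-v\|$ gives $\|g-g'\|\preceq\|v'-v\|$ when $\|v'-v\|\le\sigma/d^2$. For $\sigma/d^2<\|v'-v\|\le\sigma$, the same bound follows from $\|g-g'\|\le2D$. Now apply this to $v'=v+R(u)$, use Lemma 3(ii), and enlarge $\kappa$ if necessary. □

On this event we put $W=u^*+Nv$. Then

$$\Psi(W)=v,\qquad R(u^*+e)=\Psi(W+e)-\Psi(W)\quad(e\in\mathbb R^d). \tag{9}$$

### 5.2. Counting the Nonlinear Scales

Let $t_j=2^{-j}$, and let $h$ be uniform on $[-1,1]^d$. Define

$$\Psi_j(w)=\mathbb E\,\Psi(w+t_jh),\qquad J_j(w)=\Psi_j'(w)=\mathbb E\,\Psi'(w+t_jh),$$

$$\beta_j(w)=t_j^{-1}\Big(\mathbb E\|\Psi(w+t_jh)-\Psi(w)-t_jJ_j(w)h\|^2\Big)^{1/2}+\|J_{j+1}(w)-J_j(w)\| .$$

We have $\|J_j\|\le6$. By comparing two translates of a cube, we see that $J_j$ is $(6\sqrt d/t_j)$-Lipschitz. Consequently $\beta_j\le C\sqrt d$, and $\beta_j$ is $(Cd/t_j)$-Lipschitz. Since $\mathbb Eh=0$,

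$$\|\Psi_j(w)-\Psi(w)\|\le t_j\beta_j(w). \tag{10}$$

In high dimension, a mean-square approximation can miss a single direction. To control the inverse of $J_j$, we also test its nearly singular directions. Set

$$\mu=\frac1{4\sqrt d\,\kappa},\qquad a=\frac{\mu^2}{72d^{3/2}},\qquad P_j=\mu^2(\mu^2I+J_j^TJ_j)^{-1},$$

$$\phi_{ji}(w)=w+at_jP_j(w)e_i,\qquad \gamma_j=\max\{\beta_j,\ \beta_j\circ\phi_{j1},\dots,\beta_j\circ\phi_{jd}\}.$$

None of these functions depends on $v$. We have $\|P_j\|\le1$ and $\|J_jP_j\|\le\mu/2$. The identity for a difference of inverses gives

$$\|P_j(w)-P_j(w')\|\le12\mu^{-2}\|J_j(w)-J_j(w')\| .$$

Hence $\phi_{ji}-\mathrm{id}$ is $(1/d)$-Lipschitz and bounded by $t_j/d$. In particular, $|\phi_{ji}^{-1}(E)|\le4|E|$ for Borel sets $E$, and $\gamma_j$ is $(Cd/t_j)$-Lipschitz.

**Lemma 8.** *For every dyadic cube $Q$ of side $t_i\le1$,*

$$\sum_{j\ge i}\int_Q\gamma_j^2\preceq|Q| .$$

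*Proof.* First define $\beta_j$ for a compactly supported Lipschitz map $f$ in place of $\Psi$. We claim that

$$\sum_j\int_{\mathbb R^d}\beta_j^2\le Cd\int_{\mathbb R^d}\|f'\|_F^2 . \tag{11}$$

The function $\chi(\zeta)=\mathbb Ee^{\mathrm i\zeta^Th}=\prod_l(\sin\zeta_l)/\zeta_l$ satisfies

$$|1-\chi(\zeta)|\le\|\zeta\|^2/6,\qquad|\chi(\zeta)|\le\min\{1,\sqrt d/\|\zeta\|\}.$$

By Plancherel's theorem, $\int\beta_j^2$ is at most twice the integral of $\|\hat f(\omega)\|^2$ against

$$t_j^{-2}\,\mathbb E\big|e^{\mathrm i\zeta^Th}-1-\mathrm i\chi(\zeta)\zeta^Th\big|^2+\|\omega\|^2|\chi(\zeta/2)-\chi(\zeta)|^2,\qquad\zeta=t_j\omega .$$

This weight is at most $Cd\|\omega\|^2\min\{\|\zeta\|^2,\|\zeta\|^{-2}\}$. For $\|\zeta\|\le1$, this follows from Taylor's formula and $\mathbb E(\zeta^Th)^4\le\|\zeta\|^4$. For $\|\zeta\|>1$, it follows from the decay of $\chi$. The sum of the minima over $j$ is at most $C$, which proves (11).

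Let $Q_l$ be the $(lt_i/d)$-neighborhood of $Q$ in the maximum norm, so that $|Q_l|\le e^{2l}|Q|$. Let $w_Q$ be the center of $Q$. Multiply $\Psi-\Psi(w_Q)$ by a $(d/t_i)$-Lipschitz cutoff with values in $[0,1]$ that equals one on $Q_2$ and vanishes outside $Q_3$. The product $f$ satisfies $\|f'\|_F\le Cd^{3/2}$.

For $t_j\le t_i/d$, the maps $f$ and $\Psi$ have the same $\beta_j$ on $Q_1$, so (11) applies. For the remaining $j\ge i$, of which there are at most $1+\log d$, we use $\beta_j\le C\sqrt d$. This gives $\sum_{j\ge i}\int_{Q_1}\beta_j^2\preceq|Q|$.

Finally, for $j\ge i$ each $\phi_{jl}$ maps $Q$ into $Q_1$. Hence $\int_Q\gamma_j^2\le(1+4d)\int_{Q_1}\beta_j^2$. □

**Lemma 9.** *Suppose that (8) holds, $6t_j\le\sigma$ and $\gamma_j(W)\le a\mu/8$. Then all singular values of $J_j(W)$ exceed $\mu$.*

*Proof.* Otherwise $\|P_j(W)\|\ge1/2$, so some column $p=P_j(W)e_i$ has $\|p\|\ge1/(2\sqrt d)$. Let $w=\phi_{ji}(W)=W+at_jp$. By (10) and Taylor's formula for $\Psi_j$,

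$$\|\Psi(w)-\Psi(W)\|\le at_j\mu/2+3\sqrt d\,a^2t_j+2t_j\gamma_j(W)\le at_j\mu .$$

On the other hand, (8) and (9) give $\|\Psi(w)-\Psi(W)\|\ge at_j\|p\|/\kappa\ge2at_j\mu$. This is a contradiction. □

Let $n_\eta(w)$ be the number of $j\ge0$ with $\gamma_j(w)>\eta$. The distribution of $W$ may be concentrated on a set whose relative volume is exponentially small in $d$. We therefore need an exponential tail bound for $n_\eta$.

**Lemma 10.** *With probability at least $1-2\delta$, the conclusion of Lemma 7 holds and*

$$n_\eta(W)\preceq\eta^{-2}\log(2/\eta)\qquad\text{for all }\eta\in(0,1]. \tag{12}$$

*Proof.* Fix $\eta$. Choose an integer $1\le s\preceq1/\eta$ such that each $\gamma_j$ oscillates by at most $\eta/2$ on cubes of side $t_{j+s}$. For $j\ge0$, mark a dyadic cube of side $t_{j+s}$ if $\gamma_j>\eta$ somewhere on it. Then $\gamma_j>\eta/2$ on the whole cube.

Let $Q$ be dyadic with side $t_i\le1$, and consider the marked cubes strictly inside $Q$. Those with $j<i$ belong to at most $s$ generations. Those with $j\ge i$ have total volume at most $4\eta^{-2}\sum_{j\ge i}\int_Q\gamma_j^2$. By Lemma 8, the sum of all their volumes is at most $E_\eta|Q|$, for an integer $E_\eta\preceq\eta^{-2}$ independent of $Q$.

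By Markov's inequality, the points lying in at least $2E_\eta$ of these cubes occupy at most half of $Q$. They form a disjoint union of dyadic cubes, namely those in position $2E_\eta$ along the chains of marked cubes. Repeating the argument inside these cubes gives, for every unit dyadic cube $Q$,

$$|\{w\in Q: n_\eta(w)\ge2lE_\eta\}|\le2^{-l}\qquad(l=1,2,\dots). \tag{13}$$

The point $W$ lies within $3D$ of $u^0+N\bar v$. This region is covered by at most $(8D)^d$ unit dyadic cubes. For an integer $l_0\ge1$, let $Z$ consist of the points of these cubes at which $n_{2^{-i}}\ge2(l_0+i)E_{2^{-i}}$ for some $i\ge0$. By (13), $|Z|\le2(8D)^d2^{-l_0}$.

If $W\in Z$, then $v\in\Psi(Z)$. The probability of this is at most

$$\frac{6^d|Z|}{|B(\bar v,\sigma)|}\le2\Big(\frac{48\sqrt d\,D}{\sigma}\Big)^d2^{-l_0},$$

which is at most $\delta$ for some $l_0\preceq1$. For $W\notin Z$, we obtain (12) by rounding $\eta$ down to a power of two. □

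### 5.3. The Cycles

Fix $v$ satisfying the conclusions of Lemma 10. Probabilities now refer to the algorithm. A cycle has *index* $j\in\mathbb Z$ if $t=t_j$ in Step 3.

**Lemma 11.** *The current point always satisfies $\|u-u^*\|\le\kappa\|R(u)\|$. At most $16\kappa^2$ cycles have the same value of $q$, and at most $48\kappa^2$ have the same index. Moreover, $t<24D$ in every cycle.*

*Proof.* By (5), $z$ is never farther from $u^*$ than $u$ is. An update therefore increases $\|u-u^*\|$ by at most one, and it at least halves the residual. Initially the residual is at most $6D$. Hence, while $\|R(u)\|>\sigma$,

$$\|u-u^*\|\le D+\log(6D/\sigma)\le7D/\sigma\le\kappa\|R(u)\| .$$

Afterwards (8) applies.

Until the next update, each contraction step decreases $\|z-u^*\|^2$ by at least $\|R(u)\|^2/16$. This quantity starts at $\|u-u^*\|^2\le\kappa^2\|R(u)\|^2$, so there are at most $16\kappa^2$ such steps.

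Finally, $q\|R(u)\|$ is at most $12D$ initially, and each update multiplies it by at most $3/4$. Thus at most three values of $q$ share an index. □

Put

$$\eta_*=\min\Big\{\frac{a\mu}8,\frac\mu{120d^5}\Big\},\qquad\eta_\ell=\eta_*2^{-\ell}\ell^{-2}.$$

Call a cycle of index $j$ and level $\ell$ *regular* if

$$q\ge2d\kappa,\qquad t_j\le\frac\sigma{6\sqrt d},\qquad\gamma_{j'}(W)\le\eta_\ell\quad(j\le j'\le j+d\ell^2).$$

Regularity is determined before the random vectors of the cycle are drawn. By Lemma 11, the number of cycles violating one of the first two conditions is $\preceq1$. Among the other cycles of level $\ell$, at most $48\kappa^2(d\ell^2+1)n_{\eta_\ell}(W)$ violate the third. By (12), the number of irregular cycles of level $\ell$ in the whole run is therefore at most a deterministic number

$$b_\ell\preceq4^\ell\ell^7 . \tag{14}$$

**Lemma 12.** *Conditionally on the past, a regular cycle succeeds with probability at least $9/10$.*

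*Proof.* Every point evaluated in Steps 3 and 4 has the form $y=p+t_{j'}\xi$, where $p$ is determined before $\xi$ is drawn. Here $j'=j$ in Step 3, and $j'=j+i\ell$ for $y^i$.

Call $y$ *centered* if $\|p-u^*\|\le t_{j'}/d$. In that case $(y-u^*)/t_{j'}$ lies in $[-1,1]^d$, and its conditional density is at most four times the uniform density. By (9) and Chebyshev's inequality, a centered point violates

$$\|R(y)-J_{j'}(W)(y-u^*)\|\le11d\ell\,\eta_\ell\,t_{j'} \tag{15}$$

with conditional probability at most $4/(11d\ell)^2$. There are at most $3d\ell$ points. So, with probability at least $9/10$, all centered points satisfy (15). We show that the cycle then succeeds.

Write $J=J_j(W)$. Regularity gives $\|J_{j'}(W)-J\|\le d\ell^2\eta_\ell$. Hence every centered point satisfies

$$\|R(y)-J(y-u^*)\|\le\zeta t_{j'},\qquad\zeta=12d^2\eta_*2^{-\ell}. \tag{16}$$

By Lemma 11, $\|u-u^*\|\le\kappa t/q\le t/(2d)$, so all points of Step 3 are centered. It follows from (16) that $\|G-J\|\le4d^{3/2}\zeta\le\mu/2$. By Lemma 9, $G$ is invertible and $\|G^{-1}\|\le2/\mu$.

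Suppose that $y=y^{i-1}$ is centered, with scale $t'=2^{-(i-1)\ell}t$. Then

$$\|y-G^{-1}R(y)-u^*\|\le\frac2\mu\big(\|G-J\|\sqrt d+\zeta\big)t'\le\frac{120d^4\eta_*}{\mu}\,2^{-\ell}t'\le\frac{2^{-\ell}t'}d .$$

Thus $y^i$ is centered. Consequently $\|R(y^i)\|\le6\sqrt d\,2^{-i\ell}t$ and $\|y^i-u\|\le2\sqrt d\,t\le1$, so $y^i$ is accepted. Induction on $i$ completes the proof. □

**Lemma 13.** *Let $V_\ell$ be the number of cycles of level $\ell$ in the whole run. There is a number $1\le K_1\preceq1$ such that, with probability at least $1-\delta$, we have $V_\ell\le K_14^\ell\ell^9$ for all $\ell$.*

*Proof.* Let $s_\ell$ and $f_\ell$ count the successes and failures of level $\ell$ among the first $P$ cycles. The adjustment rule gives $s_\ell\le f_{\ell+1}+1$. Lemma 12 gives $\mathbb Ef_\ell\le b_\ell+\frac1{10}\mathbb E(s_\ell+f_\ell)$. Hence

$$9\,\mathbb Ef_\ell\le10b_\ell+1+\mathbb Ef_{\ell+1}.$$

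Since $f_\ell=0$ for $\ell>P$, iteration and (14) yield

$$\mathbb Ef_\ell\le\sum_{i\ge0}9^{-i-1}(10b_{\ell+i}+1)\preceq4^\ell\ell^7 .$$

A bound of the same form follows for $\mathbb Es_\ell$. Let $P\to\infty$, and apply Markov's inequality at level $\ell$ with failure probability $\delta/(2\ell^2)$. □

### 5.4. The Rate

**Theorem 14.** *Let $\theta$ be closed, proper and convex, let $\|A\|\le1$, and let Assumptions 2 and 6 hold. There is an absolute constant $C$ such that the following holds for every $\delta\in(0,1)$, with $K=(dD/(\sigma\delta))^C$. With probability at least $1-\delta$, the solution $u^*$ is unique and Algorithm 1 satisfies*

$$\max\{\|\hat u^k-u^*\|,\ \|R(\hat u^k)\|\}\le\Big(\frac{K\log^{10}k}{k}\Big)^{k/2}\qquad\text{for all }k\ge K .$$

*Proof.* Assume the conclusions of Lemmas 10 and 13. They hold together with probability at least $1-3\delta$, and we replace $\delta$ by $\delta/3$ at the end. We may assume that the algorithm has not stopped before evaluation $k$.

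Put $L=\log k$, and let $\ell_*$ be the largest integer with $2dK_1L^{10}4^{\ell_*}\le k$. For a sufficiently large $K\preceq1$ and all $k\ge K$, we have $L/4\le\ell_*\le L/2$. Lemma 13 gives

$$\sum_{\ell\le\ell_*}V_\ell\le\frac k{dL},\qquad\sum_{\ell<\ell_*}(\ell_*-\ell)\,d\ell\,V_\ell\le k . \tag{17}$$

Let $P$ be the number of cycles begun within the first $k$ evaluations. At most $k/(d\ell_*)$ of them are completed successes of level at least $\ell_*$. Each failure of level $\ell>\ell_*$ can be matched with a distinct earlier success of level $\ell-1$. At most one cycle is unfinished. Therefore

$$P\le\frac k{dL}+\frac{2k}{d\ell_*}+1\le\frac{10k}{dL}. \tag{18}$$

Let cycle $p$ have level $\ell_p$, and let $a_p$ be the number of its accepted points within the first $k$ evaluations. A cycle contains at most $d+3$ other evaluations. By (17) and (18),

$$\sum_p\ell_pa_p\ge\ell_*\big(k-1-(d+3)P\big)-k\ge(\ell_*-14)k .$$

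The acceptance test and Step 5 show that cycle $p$ multiplies $\|R(u)\|$ by at most

$$24\sqrt d\,q\,2^{-\ell_pa_p}\le k^22^{-\ell_pa_p}.$$

For the unfinished cycle, the same bound holds with the best evaluated point in place of the updated $u$. Multiplying these bounds and using (18), we obtain

$$\|R(\hat u^k)\|\le6D\,k^{2P}\,2^{-(\ell_*-14)k}\le6D\,2^{-(\ell_*-24)k}.$$

Since $4^{-\ell_*}\le8dK_1L^{10}/k$, this is the asserted bound for the residual. After enlarging $K$, the residual is at most $\sigma$ for $k\ge K$, and (8) gives the bound for the distance. □

**Theorem 15.** *Fix a closed proper convex $\theta$ satisfying Assumption 2, a matrix $A$ with $\|A\|\le1$, and a starting point. For Lebesgue-almost every $(c,b)$ satisfying Assumption 1, the solution is unique, and Algorithm 1 almost surely satisfies (2) for some finite $K$. In particular, it reaches distance $\varepsilon$ from the solution within*

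$$(2+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad(\varepsilon\to0) \tag{19}$$

*proximal evaluations.*

*Proof.* Assumption 1 says that $v\in\operatorname{dom}F^{-1}$. The boundary of a convex set is null, so by (a) almost every such $v$ is an interior point. By local boundedness, the interior is covered by countably many balls $B(\bar v,\sigma)$, each of which satisfies Assumption 6 for some $D$.

On each ball, Theorem 14 shows that the probability that uniqueness fails, or that no finite $K$ works, is at most $\delta$ for every $\delta>0$. Fubini's theorem gives the first assertion. The bound (2) equals $\exp(-(\frac12-o(1))k\ln k)$, which yields (19). □

*Remark 16.* Section 5 uses only the maximal monotonicity of $F$ and Lemma 3. Let $f$ be convex on $\mathbb R^d$, $d\ge2$, with $1$-Lipschitz gradient. Lemma 3 then holds with $F=\Psi=\nabla f$, $N=0$ and $\tilde u=u$, where (5) follows from cocoercivity. Hence both theorems also hold for minimizing $f(u)-v^Tu$ with gradient evaluations only, without strong convexity or any continuity of the Hessian.

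## 6. Optimality of the Rate

Consider the problem

$$\min\{\theta_1(x_1)+\theta_2(x_2)-c^Tx\mid x_1-x_2=b\}. \tag{20}$$

A *method* is any measurable, possibly randomized, procedure that knows the constraint and $v=(c_1,c_2,b)$, and that learns about $\theta=\theta_1+\theta_2$ through calls. A call returns either a proximal point, for arbitrary $a$ and $\varrho>0$, or the gradient at a chosen point. It also returns the value of $\theta$ at that proximal or chosen point. After $k$ calls, the method outputs $\hat x^k$. Memory and computation are unrestricted.

**Theorem 17.** *For every $\delta\in(0,1)$ there is $c_0>0$ with the following property. For every method there is a $\frac12$-strongly convex $\theta=\theta_1+\theta_2$ with $\frac32$-Lipschitz gradient such that, for $v$ uniform on the unit ball of $\mathbb R^3$, with probability at least $1-\delta$,*

$$\|\hat x^k-x^*\|\ge\Big(\frac{c_0}{k\log^4k}\Big)^{k/2}\qquad\text{for all sufficiently large }k .$$

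*Proof.* We choose $\theta$ at random and prove the bound with joint probability at least $1-\delta$. Fubini's theorem then supplies a fixed $\theta$.

*Step 1. Construction.* Let $\alpha>0$ be small. Put $r_0=1$ and

$$\alpha_j=\frac\alpha{\sqrt{j+2}\,\log(j+2)},\qquad r_{j+1}=\frac{\alpha\,\alpha_jr_j}{\log(j+2)} .$$

Then $\sum_j\alpha_j^2\le C\alpha^2$. Fix a smooth function $\varphi$ supported in $[-2,2]$, with $\varphi(s)=s$ on $[-1,1]$. Starting from $f_0(s)=s^2/2$, define

$$f_{j+1}(s)=f_j(s)+\alpha_jr_j^2\sum_{l\in\mathbb Z}a_{jl}\,\xi_{jl}\,\varphi(s/r_j-l).$$

The coefficients $\xi_{jl}$ are independent and uniform on $[-1,1]$. The switch $a_{jl}$ is one if $|f_j''-1|\le1/4$ on $[(l-2)r_j,(l+2)r_j]$, and zero otherwise. We call the term $(j,l)$ a bump of generation $j$ with center $lr_j$.

For small $\alpha$, induction gives $|f_j''-1|\le1/2$ and $|f_j'''|\le C\alpha/r_j$. The limit $f$ is $C^1$, satisfies $|f'-f_j'|\le C\alpha_jr_j$, and has difference quotients of $f'$ in $[1/2,3/2]$.

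A coefficient can affect $f(s)$ or $f'(s)$ only through a chain of overlapping bumps of increasing generations. Since $2r_j+4\sum_{i>j}r_i\le3r_j$, the coefficient $\xi_{jl}$ has no effect when $|s-lr_j|>3r_j$.

Let $\theta_1$ and $\theta_2$ be independent copies of $f$.

*Step 2. Geometry of the calls.* Fix $v$ and the random choices of the method. In the $(s,\lambda)$-plane, the point $(x_1^*,\lambda^*)$ is the intersection of the curves

$$\lambda=\theta_1'(s)-c_1,\qquad\lambda=c_2-\theta_2'(s-b). \tag{21}$$

Let $p_j=(s_j,\lambda_j)$ be the intersection when both functions are replaced by their approximations $f_j$. Both $p_{j+1}$ and $(x_1^*,\lambda^*)$ lie within $C\alpha_jr_j$ of $p_j$.

A proximal call intersects the first curve with a chosen line of negative slope, and the second with a chosen line of positive slope. A gradient call does the same with vertical lines. The first $k$ answers determine three lines: the two lines of call $k+1$, and the line $s=\hat x_1^k$. We call them *batch $k$*.

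At stage $j$, call a coefficient *hidden* if its generation is at least $j$ and its center is within $r_j$ of $s_j$ (for $\theta_1$) or of $s_j-b$ (for $\theta_2$). The hidden set is determined by the generations before $j$, and it decreases with $j$. Let $\mathcal G_j$ be the information given by all other coefficients. Conditionally on $\mathcal G_j$, the hidden coefficients are independent and uniform. They affect neither the curves nor the corresponding function values outside the strip $|s-s_j|\le4r_j$.

Call a line *clear* at stage $j$ if its distance from $p_j$ exceeds $10r_j$. Inside the strip, both curves stay within $10r_j$ of $p_j$, whatever the hidden coefficients are. The answer to a call with clear lines is therefore determined by $\mathcal G_j$.

Put $N_0=0$, and let $N_{k+1}$ be the first stage after $N_k$ at which all lines of batch $k$ are clear. By induction, batch $k$ is determined at stage $N_k$. Clearness of the output line gives

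$$|\hat x_1^k-x_1^*|\ge r_{N_{k+1}}\qquad\text{if }N_{k+1}<\infty . \tag{22}$$

*Step 3. Most calls gain only one stage.* Consider the generation-$j$ bump of $\theta_1$ nearest to $s_j$, and that of $\theta_2$ nearest to $s_j-b$. Call stage $j$ *active* if both have switch one. This is determined by $\mathcal G_j$.

At an active stage, condition on $\mathcal G_j$ and on all generation-$j$ coefficients except the two, $\xi$ and $\xi'$, belonging to these bumps. For $|s-s_j|\le r_j/2$, the next approximations of (21) have the form

$$\lambda=g_1(s)+\alpha_jr_j\xi,\qquad\lambda=g_2(s)-\alpha_jr_j\xi',$$

with fixed $\frac32$-Lipschitz functions $g_1,g_2$. Thus $(\xi,\xi')$ is the image of $p_{j+1}$ under a fixed map with Lipschitz constant $C/(\alpha_jr_j)$.

The points within $C\alpha_jr_j$ of $p_j$ and within $10r_{j+1}$ of one of three given lines have area at most $C\alpha_jr_jr_{j+1}$. Hence the conditional probability that the current batch is not clear at stage $j+1$ is at most

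$$\frac{Cr_{j+1}}{\alpha_jr_j}=\frac{C\alpha}{\log(j+2)}\le\frac1{\log(j+2)} . \tag{23}$$

Let $X_j$ indicate that stage $j$ is active and that $j+1$ is not one of the $N_k$. By (23), Azuma's inequality and the Borel–Cantelli lemma, almost surely $\sum_{j<J}X_j\le2J/\log J$ for all large $J$.

If all stages are active, it follows that $N_{k+1}\le k+3k/\log k$ for all large $k$. Since

$$r_J\ge\Big(\frac{\alpha^2}{\sqrt{J+2}\,\log^2(J+2)}\Big)^J,$$

inequality (22) then gives the asserted bound, with $c_0$ depending only on $\alpha$.

*Step 4. All stages are active with high probability.* For fixed $s$, the sequence $f_j''(s)$ is a martingale that starts at $1$ and has increments bounded by $C\alpha_j$. Let $Z=\{s:\sup_j|f_j''(s)-1|>1/8\}$. By Doob's inequality, $\Pr(s\in Z)\le C\alpha^2$. Let $Z_1,Z_2$ be these sets for $\theta_1,\theta_2$.

For fixed $\theta$, the KKT map $(x_1,x_2,\lambda)\mapsto v$ is $C$-Lipschitz, and the solutions for $\|v\|\le1$ lie in $[-C,C]^3$. Hence

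$$\Pr_v(x_i^*\in Z_i)\le C\,|Z_i\cap[-C,C]| .$$

Averaging over $\theta$ shows that $x_1^*\notin Z_1$ and $x_2^*\notin Z_2$ with probability at least $1-C\alpha^2$.

The two bumps in Step 3 are supported within $3r_j$ of $x_1^*$ and $x_2^*$, respectively. On the event just described, $|f_j''-1|\le1/8+C\alpha\le1/4$ there, so every stage is active. It remains to choose $\alpha$ with $C\alpha^2\le\delta$. □

After rescaling the constraint, these instances satisfy Assumption 6 with $u^0=0$ and absolute constants $\sigma$ and $D$. Thus the exponent $1/2$ in Theorem 14 and the constant $2$ in (19) cannot be improved.

*Remark 18.* The exceptional set in Theorem 15 cannot be removed. Fix $v=0$, and repeat the construction with $\alpha_j=\alpha$ and $r_{j+1}=\alpha^2r_j$, switching on only the two bumps of Step 3 in each generation. Each new bump is supported where all earlier bumps are affine, so $|f_j''-1|\le1/2$ still holds. Generations from $j$ onward change nothing outside the strip of Step 2.

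Every stage is now active, and the probability in (23) is at most $C\alpha\le1/4$. Hence $N_{k+1}\le2k$ eventually, almost surely. So, for every method, some $\theta$ in the class of Theorem 17 almost surely gives $\|\hat x^k-x^*\|\ge\alpha^{4k}$ for all large $k$.

## 7. Conclusions

For every convex objective and almost all solvable data, the relaxed-PPA predictor supports the convergence rate $k^{-(1/2-o(1))k}$ in $k$ proximal evaluations. No use of the proximal oracle guarantees a better exponent. The reason for the exponent is that, at a typical solution, only about $\eta^{-2}$ scales have nonlinearity above $\eta$.

These results concern exact evaluations and exact arithmetic, and the accuracy refers to the problem with the sampled data. The polynomial in Theorem 14 has not been optimized, and no claim is made about numerical performance. We leave two questions open: whether a deterministic method attains the same exponent, and whether the dependence on $D/\sigma$ can be made polylogarithmic.
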